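# Oracle Tuning of Convex Penalties in Gaussian Regression through Replicas

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex penalties such as the Lasso and the Composite Absolute Penalties (CAP) produce a path of estimates, from which one must be chosen. The usual benchmark is the oracle, the point of the path closest to the truth for the data at hand. For ordered linear smoothers, it has long been known that the oracle can be nearly matched. We prove this for least squares with any convex penalty and any fixed design, and we determine the worst-case price.

Assume that the $n$ observations have Gaussian noise of known variance $\sigma^2$, and measure loss by the Euclidean distance between the fitted and true means. Let $\lambda$ range over a prespecified interval with $\lambda_{\max}/\lambda_{\min}\le e^n$. We give a randomized rule that averages two points of the path and whose loss, with high probability, exceeds the oracle's by $O(\sigma\sqrt{\log n})$. The bound requires no sparsity and does not depend on the number of regressors. Its order cannot be improved by any estimator, even for the CAP penalty with nonoverlapping $L_\infty$ groups. A simpler rule selects a single $\lambda$, with loss at most $1+\epsilon$ times the oracle's plus $O(\sigma\sqrt{\log n/\epsilon})$.

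Both rules apply to arbitrary finite families of Lipschitz estimators. They rest on a fixed point equation that approximately reproduces an estimator at its original noise level from noisier data.

We also treat Gaussian regressors with unknown covariance and independent sub-Gaussian noise. For any norm penalty, consider $V$-fold cross-validation with the folds aligned by the value of the penalty, over the non-interpolating points of a fixed grid. For errors up to a constant multiple of $\sigma$, it matches the full-sample oracle over those points up to a factor $1+O(1/V)$ and a nearly parametric remainder.

## 1 Introduction

Regularization lets an analyst build knowledge about the structure of a problem into an estimate. Given a response $y\in\mathbb R^n$ and a design $X\in\mathbb R^{n\times p}$, the penalized least squares estimates are

$$\hat\beta(\lambda)\in\arg\min_\beta\ \tfrac12\|y-X\beta\|^2+\lambda T(\beta), \tag{1}$$

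where $\|\cdot\|$ is the Euclidean norm and $T:\mathbb R^p\to[0,\infty)$ is convex. Zhao, Rocha and Yu (2006) showed that sums of norms over possibly overlapping groups express both groupings and hierarchies among the regressors. Their CAP family leaves the user to choose the groups, the group norms and $\lambda$.

A well designed penalty is useful only if a good point on its path can be found. Zhao et al. judge their estimates against the *oracle*, the point of the path with the smallest error, and they consider two ways of approaching it. One is an information criterion based on unbiased degrees of freedom, which they derive for nonoverlapping $L_\infty$ groups. The other is cross-validation, with the paths of the folds aligned by the value of $T$. Their evidence that the oracle can be approached is empirical. We ask how closely it can be approached when nothing is assumed about the penalty beyond convexity.

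For linear estimates the answer is classical. Li (1986) proved the asymptotic optimality of Mallows' criterion for ridge regression. Kneip (1994) and Bellec and Yang (2020) showed that ordered linear smoothers can be tuned at a price that does not grow with $n$. A family of $M$ projections or affine estimates can be aggregated at a price of order $\sigma^2\log M$ in squared loss (Leung and Barron, 2006; Dalalyan and Salmon, 2012; Bellec, 2018).

Less is known for nonlinear estimates. Unbiased degrees of freedom are now available for many penalties (Vaiter et al., 2017), but unbiasedness at each $\lambda$ does not control the minimizer over $\lambda$ (Tibshirani and Rosset, 2019). Baraud et al. (2014) select among arbitrary estimates, at the cost of an additional term for approximating them by linear models. The closest result to ours is due to Bellec and Zhang (2021), who use Stein's unbiased risk estimate to select among $M$ Lipschitz estimates. Their bound on the excess Euclidean loss has order $\sigma n^{1/4}$ in the worst case, even for fixed $M$, and they show that this order is unavoidable for Stein's criterion.

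The main contribution of this paper is a rule for $M$ Lipschitz estimates whose excess loss has order $\sigma\sqrt{\log M+\log\log n}$, for a fixed Lipschitz constant and Gaussian noise of known variance. Applied to the path of (1), it gives an excess loss of order $\sigma\sqrt{\log n}$ for every design and every convex penalty. We show that this order is optimal within the CAP family itself.

The starting point is the known device of adding and subtracting artificial noise to obtain independent training and validation responses (Nemirovski, 2000; Tian, 2020; Oliveira et al., 2024). That device evaluates an estimate at an inflated noise level, where its loss can be entirely different. Our key idea is to remove the inflation by shrinking the training response toward the estimate itself. For a convex penalty, this amounts to rescaling $\lambda$.

Cross-validation has a similar difficulty, because its general oracle inequalities refer to estimates trained on fewer observations (van der Vaart et al., 2006). For the Lasso, rates of convergence are known (Chetverikov et al., 2021), as is near-optimality for an isotropic Gaussian design with $p$ proportional to $n$ (Miolane and Montanari, 2021). For Gaussian regressors, we show that the alignment used by Zhao et al. allows a comparison with the full-sample oracle for every norm penalty.

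The paper is organized as follows. Section 2 defines the replica of an estimate. Section 3 uses replicas to choose among Lipschitz estimates. Section 4 treats the regularization path, the lower bound and cross-validation. Section 5 is a discussion, and the proofs are in the appendices.

## 2 The Replica of an Estimate

In this section, we define replicas, show how to compute them for convex penalties and relate them to degrees of freedom. Until Section 4.3, the model is

$$y=\mu+\sigma g,\qquad g\sim\mathcal N(0,I_n),$$

with $\mu\in\mathbb R^n$ unknown and $\sigma>0$ known. An estimate is a map $\hat\mu:\mathbb R^n\to\mathbb R^n$ fixed before the data are seen. It is *$K$-Lipschitz* if $\|\hat\mu(v)-\hat\mu(v')\|\le K\|v-v'\|$ for all $v,v'$. We always take $K\ge1$ and $0<\delta<1$.

### 2.1 Replica definition

Draw $z\sim\mathcal N(0,I_n)$ independently of $y$. For an angle $0<\theta\le K^{-1/2}$, set

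$$y^+=y+\sigma z\tan\theta,\qquad y^-=y-\sigma z\cot\theta .$$

Then $y^+=\mu+\sigma g^+/\cos\theta$ and $y^-=\mu+\sigma g^-/\sin\theta$, where

$$g^+=g\cos\theta+z\sin\theta,\qquad g^-=g\sin\theta-z\cos\theta$$

are independent standard Gaussian vectors.

The fit $\hat\mu(y^+)$ can be a poor substitute for $\hat\mu(y)$. Take $X=I$, $T(\beta)=\|\beta\|$, $\lambda=\sigma\sqrt n$ and $\mu=0$. The loss is $(\|y\|-\lambda)_+$, which has order $\sigma$. With $y^+$ in place of $y$ and $\theta$ fixed, it has order $\sigma\sqrt n$.

If $\mu$ were known, shrinking $y^+$ toward it by the factor $\cos\theta$ would restore the original noise level. We shrink toward the fit instead. The *replica* of $\hat\mu$ at angle $\theta$ is the solution $x$ of

$$x=\hat\mu\big(y^+\cos\theta+(1-\cos\theta)\,x\big). \tag{2}$$

**Lemma 1** *Let $\hat\mu$ be $K$-Lipschitz and $0<\theta\le K^{-1/2}$. Equation (2) has a unique solution, which is a function of $y^+$ and hence independent of $y^-$. The vector $b=\hat\mu(\mu+\sigma g^+)$ has the same distribution as $\hat\mu(y)$, and*

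$$\|x-b\|\le\tfrac12K\theta^2\,\|x-\mu\|,\qquad \|x-b\|\le K\theta^2\,\|b-\mu\| .$$

Thus the replica differs from an exact copy of the estimate by a small fraction of the estimate's own loss, whatever the dimension.

### 2.2 Computing replicas for convex penalties

In general, (2) can be solved by iteration. For penalized least squares, one fit suffices.

Define $F_\lambda(v)=\lambda\inf\{T(\beta):X\beta=v\}$ on the column space of $X$, and $F_\lambda=+\infty$ elsewhere. The fitted vector of (1) is

$$\hat\mu_\lambda(y)=\arg\min_v\ \tfrac12\|y-v\|^2+F_\lambda(v).$$

It is the proximal map of a closed convex function, so it is 1-Lipschitz (Moreau, 1965). At $\lambda=0$, it is the least squares fit. The next lemma is the resolvent identity for monotone operators (Brezis, 1973) in our notation.

**Lemma 2** *The replica of $\hat\mu_\lambda$ at angle $\theta$ is $\hat\mu_{\lambda/\cos\theta}(y^+)$.*

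One run of a path algorithm on $y^+$ therefore gives the replicas of the whole path.

### 2.3 A degrees of freedom interpretation

We score a replica by $\|y^--x\|^2$. Up to a term that does not involve $x$, this equals

$$\|y-x\|^2+2\sigma^2\,\widehat{\mathrm{df}},\qquad \widehat{\mathrm{df}}=\frac{\langle z,x\rangle}{\sigma\tan\theta}.$$

This is Mallows' criterion with a perturbation estimate of the degrees of freedom, in the spirit of Breiman (1992) and Ye (1998). It requires no formula specific to the penalty.

## 3 Choosing among Lipschitz Estimates

Let $\hat\mu_1,\dots,\hat\mu_M$ be $K$-Lipschitz estimates, and let

$$R=\min_m\|\hat\mu_m(y)-\mu\|$$

be the oracle loss on the observed data. The two rules below use the replicas only to make a choice. What they return is computed from the original response $y$. Probabilities refer to $g$ and $z$ jointly.

### 3.1 Selecting one estimate

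Let $x_1,\dots,x_M$ be the replicas at a common angle $\theta$, and let $\hat m$ minimize $\|y^--x_m\|^2$.

**Theorem 1** *Let $0<\theta\le K^{-1/2}$ and $t=\sqrt{2\log(2M^2/\delta)}$. For every $\mu$, with probability at least $1-\delta$,*

$$\|\hat\mu_{\hat m}(y)-\mu\|\le(1+2K\theta^2)\,R+\frac{8\sigma t}{\theta}.$$

A small angle makes the replicas faithful but makes the validation response noisy. The best compromise depends on the unknown $R$.

### 3.2 Averaging two estimates

We remove both the factor in front of $R$ and the need to choose $\theta$ by combining replicas with two known ideas. The first is to allow the average of two estimates, as in the star and midpoint procedures for fixed dictionaries (Audibert, 2007; Liang et al., 2015; Kanade et al., 2024). The second is to compare a sequence of scales, as in Lepski (1990).

Fix an integer $J\ge0$ and put

$$t=\sqrt{2\log\big(6(J+1)M^3/\delta\big)},\qquad \theta_k=2^{-k-6}K^{-1/2},\quad k=0,\dots,J.$$

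Let $x^k_1,\dots,x^k_M$ and $y_k^-$ be the replicas and the validation response at angle $\theta_k$. The same $z$ may be used at all levels. An ordered pair $(i,j)$, with $i=j$ allowed, *passes level $k$* if, for every $l$,

$$\Big\|\frac{x_i^k+x_j^k}{2}-y_k^-\Big\|^2-\|x_l^k-y_k^-\|^2+\frac{\|x_i^k-x_j^k\|^2+\|x_l^k-x_j^k\|^2}{16}\ \le\ \frac{256\,\sigma^2t^2}{\theta_k^2}. \tag{3}$$

Test each pair at levels $J,J-1,\dots,0$, in that order, until it first fails. Let $(\hat\imath,\hat\jmath)$ be a pair that survives the most levels, and return

$$\tilde\mu=\tfrac12\big(\hat\mu_{\hat\imath}(y)+\hat\mu_{\hat\jmath}(y)\big).$$

**Theorem 2** *For every $\mu$, the following holds with probability at least $1-\delta$. If $R\le4^J\sigma t$, then*

$$\|\tilde\mu-\mu\|\le R+1400\,\sigma t\sqrt K .$$

The condition on $R$ is easy to arrange. Include $y$ itself among the estimates and take $J=\lceil\log_2n\rceil$, with $n\ge2$. Then $R\le\sigma\|g\|\le\sigma(\sqrt n+t)\le4^J\sigma t$ outside an event of probability $\delta$. The excess loss has order

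$$\sigma\sqrt{K\big(\log M+\log\log n+\log(1/\delta)\big)} .$$

For $M\le n$, the order $\sigma\sqrt{\log M}$ is already unavoidable when the estimates are constant vectors, by Fano's inequality as used in Appendix B. We have not tried to optimize the numerical constants.

## 4 Choosing the Regularization Parameter

We now return to (1). We first bound the price of tuning, then show that the bound is optimal, and finally consider cross-validation.

### 4.1 The price of tuning a convex penalty

Fix $0<\lambda_{\min}\le\lambda_{\max}$. Form the grid consisting of $0$ and those values $\lambda_{\min}(1+n^{-1/2})^m$, $m=0,1,\dots$, that do not exceed $\lambda_{\max}$. Apply the two rules to the fits on this grid, with $K=1$, $J=\lceil\log_2n\rceil$ and $\delta/2$ in place of $\delta$. Call the results $\hat\lambda$ and $\tilde\mu$. Define

$$R^*=\min_{\lambda\in\{0\}\cup[\lambda_{\min},\lambda_{\max}]}\|\hat\mu_\lambda(y)-\mu\|,\qquad L=\log\frac{n\,\big(1+\log(\lambda_{\max}/\lambda_{\min})\big)}{\delta}.$$

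**Theorem 3** *There is an absolute constant $C$ with the following property. Let $n\ge2$, let $X$ be any design, let $T:\mathbb R^p\to[0,\infty)$ be convex and let $\mu=X\beta$ for any $\beta$. Then each of the bounds*

$$\|\tilde\mu-\mu\|\le R^*+C\sigma\sqrt L, \tag{4}$$

$$\|\hat\mu_{\hat\lambda}(y)-\mu\|\le(1+2\theta^2)R^*+\frac{C\sigma\sqrt L}{\theta}\qquad(0<\theta\le1) \tag{5}$$

*holds with probability at least $1-\delta$.*

If $\lambda_{\max}/\lambda_{\min}\le e^n$, then $L=O(\log(n/\delta))$. The oracle defining $R^*$ sees both $\mu$ and $y$, so the bounds compare our rules with every data-dependent choice of $\lambda$ in the range. By (4), the loss is at most $(1+o(1))R^*$ whenever $R^*/(\sigma\sqrt L)\to\infty$.

The same proof applies to the union of the grids of $Q$ different penalties, with $L+\log Q$ in place of $L$. The groups, the hierarchy and the group norms of a CAP penalty can therefore be chosen from a finite list together with $\lambda$.

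### 4.2 Optimality of the bound

In view of the results for ordered linear smoothers, one might hope to remove $\log n$ from (4). This is impossible even for the penalty whose degrees of freedom were computed by Zhao et al. (2006).

**Theorem 4** *Let $\sigma=1$. There is a constant $c>0$ such that, for all large $n$, there is a design with at most $n^{6/5}$ columns, partitioned into groups $\mathcal G_k$, for which the penalty $T(\beta)=\sum_k\|\beta_{\mathcal G_k}\|_\infty$ has the following property. For every estimator $\bar\mu$, possibly randomized, there is a mean $\mu=X\beta$ such that, with probability at least $4/5$,*

$$\min_{1\le\lambda\le n}\|\hat\mu_\lambda(y)-\mu\|\le5\qquad\text{and}\qquad\|\bar\mu-\mu\|\ge c\sqrt{\log n}.$$

In this example there are about $n^{1/5}$ possible means, and each is fitted accurately at its own value of $\lambda$. Knowing the right $\lambda$ would reveal the mean, but the data cannot identify it. Theorems 3 and 4 together show that the worst-case price of tuning has exact order $\sigma\sqrt{\log n}$.

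### 4.3 Cross-validation aligned by the penalty

We now let the design be random and the noise level unknown. The observations are independent, with

$$Y_i=\langle X_i,\beta\rangle+\sigma\varepsilon_i,\qquad X_i\sim\mathcal N(0,\Sigma).$$

The $\varepsilon_i$ are identically distributed and independent of the $X_i$. They have mean zero and variance one, and $E\exp(\varepsilon_i^2/\kappa^2)\le2$. The error of $b\in\mathbb R^p$ is $e(b)=\|\Sigma^{1/2}(b-\beta)\|$, the square root of its model error.

Fix nonempty compact convex sets $\mathcal C_1,\dots,\mathcal C_M$. Aligning the folds by a norm penalty corresponds to $\mathcal C_m=\{b:T(b)\le T_m\}$ for a fixed grid of values $T_m$. Split the data into $V\ge2$ folds of equal size. Let $\hat\beta_m$ be a least squares estimate over $\mathcal C_m$ from all the data, and let $\hat\beta_m^{(v)}$ be one computed only from the data outside fold $v$.

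Call $m$ *admissible* if none of its $V$ training fits has zero residual. Let $\hat m$ minimize the total squared validation error over the admissible indices.

**Theorem 5** *For every $B\ge1$ there is a constant $C$, depending only on $B$ and $\kappa$, such that with probability at least $1-\delta$, for all admissible $m$,*

$$\min\{e(\hat\beta_{\hat m}),B\sigma\}\le\Big(1+\frac CV\Big)e(\hat\beta_m)+CV\sigma\sqrt{\frac{\log(MV/\delta)}{n}} .$$

Both sides refer to fits on the full sample, and there is no condition on $\Sigma$, $\beta$ or $p$. Suppose that the best admissible error is $O(\sigma)$ and of larger order than $\sigma\sqrt{\log(2M)/n}$. If $V\to\infty$ slowly enough, then the ratio of the cross-validated error to this best error tends to one.

The proof describes the error by a one-dimensional convex problem, following Chatterjee (2014), and uses the comparison theorem of Thrampoulidis et al. (2015). Han (2023) gives closely related asymptotic descriptions of the error. The additional observation we need is that the solution of this problem changes by a factor of at most $1+O(1/V)$ when a fold is removed, whatever the convex set.

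## 5 Discussion

Under Gaussian noise of known variance, the accuracy available anywhere on the path of a convex penalty can be obtained from the data, up to an additive term of order $\sigma\sqrt{\log n}$. A new grouped or hierarchical penalty therefore needs no tuning theory of its own for prediction. The only property of the fits used in Section 3 is Lipschitz continuity.

Several questions remain open. The optimal bound (4) is attained by an average of two fits, and we do not know whether a single $\lambda$ can attain it. In squared loss, (4) has a remainder of order $\sigma R^*\sqrt L+\sigma^2L$. For affine estimates the first term can be removed (Bellec, 2018), and we do not know whether this is possible in general. Our fixed design results need $\sigma$, and none of our results covers losses other than squared error. Finally, we have not studied the rules numerically. The constants in (3) are conservative and would need calibration before practical use.

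## A Appendix: Proofs of the Upper Bounds for Fixed Design

By rescaling, we take $\sigma=1$. We use Gaussian concentration in the following form: if $F$ is $A$-Lipschitz, then $P(|F(g)-EF(g)|>At)\le2e^{-t^2/2}$.

**Proof of Lemma 1:** As a function of $x$, the right side of (2) has Lipschitz constant at most $K(1-\cos\theta)\le K\theta^2/2\le1/2$. It therefore has a unique fixed point, determined by $y^+$. The argument of $\hat\mu$ in (2) equals

$$\mu+g^++(1-\cos\theta)(x-\mu),$$

which gives the first inequality. That inequality implies $\|x-\mu\|\le2\|b-\mu\|$, which gives the second. □

**Proof of Lemma 2:** We have $x=\hat\mu_\lambda(v)$ if and only if $v-x\in\partial F_\lambda(x)$. So (2) is equivalent to $(y^+-x)\cos\theta\in\partial F_\lambda(x)$, that is, to $y^+-x\in\partial F_{\lambda/\cos\theta}(x)$. □

We need two further lemmas. The first compares an estimate with its exact copy.

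**Lemma 3** *If $F:\mathbb R^n\to\mathbb R$ is $A$-Lipschitz, then $P(|F(g^+)-F(g)|>A\theta t)\le2e^{-t^2/2}$.*

**Proof of Lemma 3:** Rotating $(g,z)$ by $\theta/2$ gives independent standard Gaussian vectors $u,v$ with

$$g=u\cos(\theta/2)-v\sin(\theta/2),\qquad g^+=u\cos(\theta/2)+v\sin(\theta/2).$$

Given $u$, the difference $F(g^+)-F(g)$ is an odd function of $v$, so it has mean zero. Its Lipschitz constant in $v$ is at most $2A\sin(\theta/2)\le A\theta$. Gaussian concentration completes the proof. □

The second is a version of the geometric inequality behind the star and midpoint procedures.

**Lemma 4** *Let $v_1,\dots,v_M,\mu\in\mathbb R^n$, and let $v_j$ be closest to $\mu$. There is an index $i$ such that, for all $l$,*

$$\Big\|\frac{v_i+v_j}2-\mu\Big\|^2+\frac{\|v_i-v_j\|^2+\|v_l-v_j\|^2}{8}\le\|v_l-\mu\|^2 .$$

**Proof of Lemma 4:** Put $d_l=\|v_l-v_j\|$ and $\Delta_l=\|v_l-\mu\|^2-\|v_j-\mu\|^2\ge0$. Choose $i$ to minimize $\Delta_i/2-d_i^2/8$. By the parallelogram identity,

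$$\Big\|\frac{v_i+v_j}2-\mu\Big\|^2=\|v_j-\mu\|^2+\frac{\Delta_i}2-\frac{d_i^2}4\le\|v_j-\mu\|^2+\frac{\Delta_l}2-\frac{d_l^2+d_i^2}8 .$$

The claim follows because $\Delta_l/2\le\Delta_l$. □

**Proof of Theorem 1:** Write $\ell_m=\|\hat\mu_m(y)-\mu\|$ and $b_m=\hat\mu_m(\mu+g^+)$. The vector $g^-$ is independent of the replicas. Together with Lemma 3 and a union bound over at most $M^2$ events, this shows that with probability at least $1-\delta$,

$$\big|\|b_m-\mu\|-\ell_m\big|\le K\theta t,\qquad|\langle g^-,x_m-x_l\rangle|\le t\|x_m-x_l\|\qquad\text{for all }m,l.$$

Let $\ell_l=R$. By the definition of $\hat m$,

$$\|x_{\hat m}-\mu\|^2-\|x_l-\mu\|^2\le\frac{2t}{\sin\theta}\|x_{\hat m}-x_l\|\le\frac{2t}{\sin\theta}\big(\|x_{\hat m}-\mu\|+\|x_l-\mu\|\big).$$

Hence $\|x_{\hat m}-\mu\|\le\|x_l-\mu\|+2t/\sin\theta$.

Put $\epsilon=K\theta^2/2\le1/2$. Lemma 1 gives $(1-\epsilon)\|x_m-\mu\|\le\|b_m-\mu\|\le(1+\epsilon)\|x_m-\mu\|$ for each $m$. Therefore

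$$\ell_{\hat m}\le\frac{1+\epsilon}{1-\epsilon}(R+K\theta t)+\frac{3t}{\sin\theta}+K\theta t .$$

To conclude, use $(1+\epsilon)/(1-\epsilon)\le1+2K\theta^2\le3$, $K\theta\le1/\theta$ and $\sin\theta\ge3\theta/4$. □

**Proof of Theorem 2:** We first show that the left side of (3) tracks a quantity involving the original fits and the true mean. We then show that a good pair passes all sufficiently fine levels.

*Step 1: the good event.* Write $v_m=\hat\mu_m(y)$ and $b^k_m=\hat\mu_m(\mu+g_k^+)$, where $g_k^\pm$ correspond to the angle $\theta_k$. Consider the inequalities, for all $k,i,j,l$,

$$\Big|\Big\langle g_k^-,\frac{x^k_i+x^k_j}2-x^k_l\Big\rangle\Big|\le t\,\Big\|\frac{x^k_i+x^k_j}2-x^k_l\Big\|, \tag{6}$$

$$\bigg|\Big\|\frac{b^k_i+b^k_j}2-\mu\Big\|-\Big\|\frac{v_i+v_j}2-\mu\Big\|\bigg|\le K\theta_kt,\qquad\Big|\|b^k_i-b^k_j\|-\|v_i-v_j\|\Big|\le2K\theta_kt. \tag{7}$$

There are at most $3(J+1)M^3$ of them. Each fails with probability at most $2e^{-t^2/2}$, by independence for (6) and by Lemma 3 for (7). So all of them hold with probability at least $1-\delta$, and we work on this event.

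*Step 2: the test statistic.* Fix $k,i,j,l$, and drop $k$ from the notation. Let $\Gamma$ be the left side of (3). Put

$$\alpha=K\theta^2\le2^{-12},\qquad w=t/\theta,$$

so that $K\theta t=\alpha w$. Define

$$a=\Big\|\frac{v_i+v_j}2-\mu\Big\|,\qquad r=\|v_l-\mu\|,\qquad s=\big(\|v_i-v_j\|^2+\|v_l-v_j\|^2\big)^{1/2}.$$

Let $a',r',s'$ be the same quantities with the replicas $x$ in place of $v$, and set $Z=r+s+w$.

For $m\in\{i,j,l\}$ we have $\|v_m-\mu\|\le r+2s$. Lemma 1 and (7) then give $\|x_m-b_m\|\le\alpha(r+2s+w)$. Using (7) again,

$$|a-a'|\le2\alpha Z,\qquad|r-r'|\le2\alpha Z,\qquad|s-s'|\le4\sqrt2\,\alpha Z\le6\alpha Z .$$

Since $a\le2Z$ and $r,s\le Z$, it follows that

$$|a^2-a'^2|\le10\alpha Z^2,\qquad|r^2-r'^2|\le6\alpha Z^2,\qquad|s^2-s'^2|\le18\alpha Z^2. \tag{8}$$

Expanding the squares in (3) around $\mu$ gives

$$\Gamma=a'^2-r'^2+\frac{s'^2}{16}-\frac{2}{\sin\theta}\Big\langle g^-,\frac{x_i+x_j}2-x_l\Big\rangle .$$

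The vector in the inner product is $\frac12(x_i-x_j)+(x_j-x_l)$, whose norm is at most $\sqrt5\,s'/2$. By (6), the last term is at most $3ws'\le s'^2/64+144w^2$ in absolute value. Combining this with (8),

$$\Big|\Gamma-\Big(a^2-r^2+\frac{s^2}{16}\Big)\Big|\le\frac{s^2}{64}+144w^2+18\alpha Z^2 .$$

Now $18\alpha Z^2\le54\alpha(r^2+s^2+w^2)$ and $54\alpha\le1/64$. Hence

$$\Big|\Gamma-\Big(a^2-r^2+\frac{s^2}{16}\Big)\Big|\le\frac{s^2}{32}+145w^2+54\alpha r^2. \tag{9}$$

*Step 3: a pair that passes the fine levels.* Put $\tau=t\sqrt K$ and $\alpha_k=K\theta_k^2=4^{-k-6}$, so that $w_k^2=\tau^2/\alpha_k$. Let $k^*$ be the smallest $k\ge0$ with $\alpha_kR\le\tau$. The assumption $R\le4^Jt$ gives $k^*\le J$. For all $k\ge k^*$,

$$\alpha_kR^2\le w_k^2. \tag{10}$$

Take the pair $(i,j)$ of Lemma 4. For every $l$ it satisfies $a^2-r^2\le-s^2/8$ and $r\le R+s$. At any level $k\ge k^*$, (10) gives

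$$54\alpha r^2\le108\alpha R^2+108\alpha s^2\le108w^2+s^2/32 .$$

By (9), $\Gamma\le-s^2/16+s^2/32+s^2/32+253w^2\le256w^2$. This pair therefore passes all the levels $J,\dots,k^*$, and so does $(\hat\imath,\hat\jmath)$.

*Step 4: the chosen pair.* Apply (9) to $(\hat\imath,\hat\jmath)$ at level $k^*$, with $l$ chosen so that $r=R$. Since $\Gamma\le256w^2$, (10) yields

$$\|\tilde\mu-\mu\|^2\le R^2+(256+145+54)\,w_{k^*}^2=R^2+455\,w_{k^*}^2 .$$

If $k^*=0$, then $w_{k^*}=64\tau$, and the right side is at most $(R+1400\tau)^2$. If $k^*>0$, the minimality of $k^*$ gives $4\alpha_{k^*}R>\tau$. Then $w_{k^*}^2<4R\tau$, and the right side is at most $(R+910\tau)^2$. □

**Proof of Theorem 3:** Let $0<\lambda'\le\lambda$ and $v=\hat\mu_\lambda(y)$. Since $(\lambda'/\lambda)(y-v)\in\partial F_{\lambda'}(v)$, we have $v=\hat\mu_{\lambda'}\big(v+(\lambda'/\lambda)(y-v)\big)$. As $\hat\mu_{\lambda'}$ is 1-Lipschitz,

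$$\|\hat\mu_\lambda(y)-\hat\mu_{\lambda'}(y)\|\le(1-\lambda'/\lambda)\,\|y-\hat\mu_\lambda(y)\|. \tag{11}$$

The grid has $M\le2+2\sqrt n\log(\lambda_{\max}/\lambda_{\min})$ points. So the value of $t$ in either Theorem 1 or Theorem 2 satisfies $1\le t\le C\sqrt L$. Outside an event of probability $\delta/2$, we also have $\|g\|\le\sqrt n+t$.

The least squares fit has loss at most $\|g\|$. Thus the oracle loss $R$ over the grid satisfies $R^*\le R\le\|g\|\le4^Jt$. The fit attaining $R^*$ has residual norm at most $2\|g\|$. Applying (11) with the nearest grid point below its parameter gives

$$R\le R^*+2\|g\|/\sqrt n\le R^*+4t .$$

Theorems 2 and 1 now give (4) and (5). □

## B Appendix: Proof of the Lower Bound

**Proof of Theorem 4:** Let $M=\lfloor n^{1/5}\rfloor$ and $d=n-M-1$. Take an orthonormal basis $e_0,e_1,\dots,e_M,f_1,\dots,f_d$ of $\mathbb R^n$. For $k=1,\dots,M$, put

$$h=\tfrac14\sqrt{\log M},\qquad\mu_k=n^2e_0+he_k,\qquad a_k=k/M,\qquad\omega_k=2+a_k^2/2 .$$

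Group $k$ consists of the column $\mu_k/\omega_k$ and the $d$ columns $a_kf_j/(\omega_k\sqrt d)$. There are $M(d+1)\le n^{6/5}$ columns in all, and each $\mu_k$ lies in their span.

For a residual $r=y-X\beta$, write $D(r)=d^{-1/2}\sum_j|\langle f_j,r\rangle|$. The vector $\beta$ solves (1) if and only if

$$|\langle\mu_k,r\rangle|+a_kD(r)\le\lambda\omega_k\quad\text{for all }k,\qquad\langle r,X\beta\rangle=\lambda T(\beta). \tag{12}$$

*The oracle loss.* Let $y=\mu_i+g$, $\bar D=\sqrt{2d/\pi}$ and $\lambda=\bar D/a_i$. Then $1\le\lambda\le n$ for large $n$. The variable $D(g)$ has mean $\bar D$ and variance $1-2/\pi$. So for large $n$, with probability at least $9/10$,

$$|\langle\mu_i,g\rangle|\le3\|\mu_i\|,\qquad|D(g)-\bar D|\le4,\qquad\max_{1\le k\le M}|\langle e_k,g\rangle|\le\log n .$$

We work on this event. For $b\in(0,2)$, let $c_j$ be $\langle f_j,g\rangle$ clipped to the interval $[-ba_i/\sqrt d,\,ba_i/\sqrt d]$. Set

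$$v=b\mu_i+\sum_jc_jf_j,\qquad r=y-v .$$

Then $v=X\beta$ for a vector $\beta$ supported on group $i$, with $T(\beta)=b\omega_i$. Moreover,

$$D(g)-b\le D(r)\le D(g),\qquad\langle r,v\rangle=b\big(\langle\mu_i,r\rangle+a_iD(r)\big).$$

In particular $|D(r)-\bar D|\le6$. The equality in (12) becomes

$$(1-b)\|\mu_i\|^2+\langle\mu_i,g\rangle+a_iD(r)=\lambda\omega_i. \tag{13}$$

The left side is continuous in $b$. At $b=1-4/\|\mu_i\|$ it is at least $n^2>\lambda\omega_i$, and at $b=1+4/\|\mu_i\|$ it is negative. Choose $b$ between these values so that (13) holds.

It remains to check the inequalities in (12). Let $\xi_k=h\langle e_k-e_i,r\rangle$. For large $n$, $|\xi_k|\le h(2\log n+4)\le\log^2n$. By (13),

$$\langle\mu_k,r\rangle=\lambda\omega_i-a_iD(r)+\xi_k\ge\bar D-6-\log^2n>0 .$$

The slack in the $k$-th inequality of (12) is therefore

$$\lambda(\omega_k-\omega_i)-(a_k-a_i)D(r)-\xi_k=\frac\lambda2(a_k-a_i)^2+(a_k-a_i)\big(\bar D-D(r)\big)-\xi_k .$$

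This is zero for $k=i$. For $k\ne i$ it is at least $\bar D/(2M^2)-6-\log^2n$, which is positive for large $n$ because $\bar D/M^2$ has order $n^{1/10}$. Thus $v=\hat\mu_\lambda(y)$, and

$$\|v-\mu_i\|^2\le16+b^2a_i^2\le20 .$$

*The loss of any estimator.* The means $\mu_i$ are at mutual distance $\sqrt2\,h$. The Kullback–Leibler divergence between any two of the corresponding laws is $h^2=(\log M)/16$. By Fano's inequality, for every $\bar\mu$ there is an $i$ with

$$P_{\mu_i}\big(\|\bar\mu-\mu_i\|\ge h/\sqrt2\big)\ge1-\frac{h^2+\log2}{\log M}\ge\frac9{10}$$

for large $n$. Intersecting the two events proves the theorem. □

## C Appendix: Proof for Cross-Validation

Here $c$ and $C$, with or without subscripts, are positive constants depending only on $B$ and $\kappa$. We take $\sigma=1$ and use two published results.

**Fact 1** (Vershynin, 2018, Theorem 4.6.1). *Let $\varepsilon\in\mathbb R^N$ have independent entries distributed as the noise, and let $z\sim\mathcal N(0,I_N)$ be independent of it. For $1\le t\le\sqrt N$, with probability at least $1-2e^{-t^2}$, the Gram matrix of $(\varepsilon,z)$ is $N(I_2+E)$ with $\|E\|_{\mathrm{op}}\le Ct/\sqrt N$.*

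**Fact 2** (Thrampoulidis et al., 2015, Theorem 3, applied to the Euclidean norm). *Let $G\in\mathbb R^{N\times p}$, $z\in\mathbb R^N$ and $g\in\mathbb R^p$ have independent standard Gaussian entries. For a fixed $\varepsilon$ and a compact $S\subset\mathbb R^p$, put*

$$\phi(S)=\min_{h\in S}\|\varepsilon-Gh\|,\qquad\psi(S)=\min_{h\in S}\Big(\big\|\varepsilon+\|h\|z\big\|-\langle g,h\rangle\Big)_+ .$$

*Then $P(\phi(S)<a)\le2P(\psi(S)<a)$ for every real $a$. If $S$ is convex, then also $P(\phi(S)>a)\le2P(\psi(S)>a)$.*

Let $\mathcal D\subset\mathbb R^p$ be nonempty, compact and convex, at distance $s_0$ from the origin. For $s\ge s_0$, define

$$\mathcal D_s=\{h\in\mathcal D:\|h\|\le s\},\qquad W(s)=\max_{h\in\mathcal D_s}\langle g,h\rangle,\qquad w(s)=EW(s).$$

Both $W$ and $w$ are continuous and concave. Put

$$q(s)=\sqrt{1+s^2},\qquad H_N(s)=\sqrt N\,q(s)-w(s).$$

Let $s_N$ be the minimizer of $H_N$ on $[s_0,B]$, or $s_N=B$ if $s_0\ge B$.

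**Lemma 5** *If $N'<N$, then $s_N\le s_{N'}\le(N/N')^{(1+B^2)/2}s_N$.*

**Proof of Lemma 5:** We may assume $s_0<B$. Adding the inequalities $H_N(s_N)\le H_N(s_{N'})$ and $H_{N'}(s_{N'})\le H_{N'}(s_N)$ gives $q(s_N)\le q(s_{N'})$, which is the first claim.

If $s_N<s_{N'}$, optimality and the concavity of $w$ give, in terms of one-sided derivatives,

$$\sqrt N\,q'(s_N)\ge w'_+(s_N)\ge w'_-(s_{N'})\ge\sqrt{N'}\,q'(s_{N'}).$$

In particular $s_N>0$. The second claim follows because $d\log q'(s)/d\log s=(1+s^2)^{-1}\ge(1+B^2)^{-1}$ on $(0,B]$. □

**Lemma 6** *Let $\varepsilon$ be as in Fact 1 and independent of $G$. Let $1\le t\le c\sqrt N$ and $u=t/\sqrt N$. With probability at least $1-Ce^{-t^2/2}$, either $\phi(\mathcal D)=0$, or every minimizer $\hat h$ of $\|\varepsilon-Gh\|$ over $\mathcal D$ satisfies*

$$\big|\min\{\|\hat h\|,B\}-s_N\big|\le C\big(\sqrt{us_N}+u\big).$$

**Proof of Lemma 6:** The claim is immediate if $s_0\ge B$, so assume $s_0<B$. Put $\Delta=\|\varepsilon\|-\sqrt N$.

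On the event of Fact 1 we have $\|E\|_{\mathrm{op}}\le1/2$, provided $c$ is small. The derivative of $\|\varepsilon+sz\|-\sqrt Nq(s)$ with respect to $s$ is then at most $C\sqrt N\|E\|_{\mathrm{op}}$ in absolute value. Hence

$$\big|\|\varepsilon+sz\|-\sqrt Nq(s)-\Delta\big|\le C_1ts\qquad\text{for all }s\ge0. \tag{14}$$

Set

$$\zeta=C_2(\sqrt{us_N}+u),\qquad s_\pm=s_N\pm\zeta,\qquad\eta=(C_1+1)\,t\,(s_N+\zeta).$$

If $s_+>B$ or $s_-<s_0$, the corresponding half of the claim holds automatically, and we disregard that radius below. Since $q''\ge(1+B^2)^{-3/2}$ on $[0,B]$, we have $H_N(s)-H_N(s_N)\ge c\sqrt N(s-s_N)^2$ on $[s_0,B]$. Choose $C_2$ large enough that

$$H_N(s_\pm)>H_N(s_N)+2\eta. \tag{15}$$

By Gaussian concentration, $|W(s)-w(s)|\le ts$ at each of $s_-,s_N,s_+$, outside an event of probability $6e^{-t^2/2}$. Let $\mathcal S=\{h\in\mathcal D:\|h\|=s_+\}$, with a minimum over the empty set taken to be $+\infty$. Together with (14), these bounds give

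$$\psi(\mathcal D_{s_N})\le\big(H_N(s_N)+\Delta+\eta\big)_+,\qquad\psi(\mathcal S)\ge H_N(s_+)+\Delta-\eta,\qquad\psi(\mathcal D_{s_-})\ge H_N(s_-)+\Delta-\eta. \tag{16}$$

For the first bound, evaluate at a point attaining $W(s_N)$. The second is immediate. For the third, the function $\sqrt Nq-W$ is convex and, by (15), is larger at $s_-$ than at $s_N$. Its minimum over $[s_0,s_-]$ is therefore attained at $s_-$.

Apply Fact 2 conditionally on $\varepsilon$ and then average over $\varepsilon$. With probability at least $1-Ce^{-t^2/2}$, all three bounds in (16) hold with $\phi$ in place of $\psi$.

Suppose also that $\phi(\mathcal D)>0$. The positive part in (16) can then be dropped, and (15) gives

$$\phi(\mathcal D_{s_N})<\min\{\phi(\mathcal S),\phi(\mathcal D_{s_-})\}.$$

This excludes $\|\hat h\|\le s_-$. If $\|\hat h\|\ge s_+$, the segment from a minimizer over $\mathcal D_{s_N}$ to $\hat h$ meets $\mathcal S$. By convexity, the objective there is at most $\phi(\mathcal D_{s_N})$, which is again a contradiction. □

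**Proof of Theorem 5:** Let $t=C\sqrt{\log(MV/\delta)}\ge1$, with $C$ large enough for the union bounds below, and put $u=t/\sqrt n$. We may assume that $Vu$ is smaller than any prescribed constant $c$. Otherwise, after enlarging the constant in the theorem, its right side exceeds $B$.

*Comparing the two sample sizes.* Write $e_m=e(\hat\beta_m)$ and $e_m^{(v)}=e(\hat\beta_m^{(v)})$, and let a bar denote truncation at $B$. The substitution $h=\Sigma^{1/2}(b-\beta)$ turns each least squares fit into the problem of Lemma 6, with $\mathcal D=\Sigma^{1/2}(\mathcal C_m-\beta)$ and $N$ equal to $n$ or $n'=n(1-1/V)$. Apply that lemma to all $M(V+1)$ fits.

If $m$ is admissible, none of its training fits has zero residual, and hence neither does its full-sample fit. We have

$$C(\sqrt{us}+u)\le\frac{s}{2V}+C_3Vu,$$

and Lemma 5 gives $s_n\le s_{n'}\le(1+C/V)s_n$. So with probability at least $1-\delta/2$, for every admissible $m$ and every $v$,

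$$\bar e^{(v)}_m\le(1+C_4/V)\,\bar e_m+C_4Vu,\qquad\bar e_m\le(1+C_4/V)\,\bar e^{(v)}_m+C_4Vu. \tag{17}$$

*The validation errors.* Given the data outside fold $v$, the variables $\langle X_i,\hat\beta_m^{(v)}-\beta\rangle$ in that fold are independent centered Gaussians with standard deviation $e_m^{(v)}$. They are also independent of the noise in the fold. Let $\mathrm{CV}(m)$ be the mean squared validation error, and put $A_m^2=V^{-1}\sum_v(e_m^{(v)})^2$. Fact 1, applied in each fold, and the Cauchy–Schwarz inequality show that with probability at least $1-\delta/2$, for all $m$,

$$\Big|\mathrm{CV}(m)-\frac1n\sum_i\varepsilon_i^2-A_m^2\Big|\le\omega\,(A_m^2+2A_m),\qquad\omega=C\sqrt V\,u\le\tfrac12 .$$

For admissible $m$, the inequality $\mathrm{CV}(\hat m)\le\mathrm{CV}(m)$ gives $A_{\hat m}-A_m\le\omega(A_{\hat m}+A_m+2)$. Hence

$$A_{\hat m}\le A_m+4\omega(A_m+1). \tag{18}$$

*Conclusion.* Fix an admissible $m$, and let $U=(1+C_4/V)e_m+C_4Vu$. If $U\ge B$, the theorem holds trivially. Otherwise, the first bound in (17) shows that every $e_m^{(v)}$ is at most $U$, so $A_m\le U<B$. By (18), some fold $v$ satisfies

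$$e^{(v)}_{\hat m}\le A_{\hat m}\le U+C\sqrt V\,u .$$

The second bound in (17), applied to $\hat m$ and this fold, gives $\bar e_{\hat m}\le(1+C/V)e_m+CVu$. □
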